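# The cost of updating Kendall's tau and its jackknife variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact computation of Kendall's tau and its jackknife variance after each of $n$ weighted observations arrives. Tau alone takes nearly linear total time. For bivariate data without ties, we give an algorithm for both quantities whose runtime is, on every sequence, within a factor $O(\log^4 n)$ of the shortest arithmetic program that is tailored to that sequence and valid for all weights. Under random arrival order, the expected cost is, up to logarithmic factors, the length of the shortest travelling salesman path through the ranks. In any fixed dimension, it is $n^{3/2}$ up to logarithmic factors for samples from a density bounded below on some box.

## 1. Introduction

An estimate of Kendall's tau is usually reported with a standard error, and for a fixed sample the latter comes almost for free. The $O(n\log n)$ runtime of Knight (1966) suffices to obtain the jackknife variance as well (Newson, 2006). Perreault (2022) computes both quantities in $O(n\log^p n)$ time for the $p$-variate measure of Joe (1990). We ask whether the variance remains free when the data are monitored, so that both numbers must be reported after every arrival. For weighted data it does not, and in the bivariate case we determine its cost on every input, up to logarithmic factors.

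Let $\boldsymbol X_1,\dots,\boldsymbol X_n\in\mathbb R^p$ have no ties in any coordinate. Write $c^*(\boldsymbol x,\boldsymbol y):=\mathbb 1(\boldsymbol x<\boldsymbol y)+\mathbb 1(\boldsymbol x>\boldsymbol y)$, with componentwise inequalities, and $c_{ij}:=c^*(\boldsymbol X_i,\boldsymbol X_j)$. Observation $i$ arrives with a weight $w_i\geqslant1$. With sums over the observations seen so far, put $c_i:=\sum_j w_jc_{ij}$ and

$$
S_0:=\sum_i w_i,\qquad S_1:=\sum_i w_ic_i,\qquad S_2:=\sum_i w_ic_i^2 .
$$

From the second arrival onward, the quantities to report are

$$
\hat\tau_p:=\frac{\gamma_pS_1}{S_0(S_0-1)}+1-\gamma_p,\qquad 
\hat\sigma_p^2:=\frac{4\gamma_p^2\,(S_2-S_1^2/S_0)}{S_0(S_0-1)^2},\qquad \gamma_p:=\frac{2^{p-1}}{2^{p-1}-1}. \tag{1}
$$

Unit weights give the estimators of Perreault (2022), without the serial dependence terms. Integer weights give those estimators for the sample in which $\boldsymbol X_i$ is repeated $w_i$ times.

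Earlier work on related problems includes the online approximation of $\hat\tau_2$ by Xiao (2017) and the counting of inversions in subarrays by Duraj et al. (2020). The closest results are those of Lau and Ritossa (2021) on adding to, and summing, values attached to the points in a box. For a fixed point set they obtain about $n^{1-1/p}$ time per operation, which corresponds to a total of $n^{2-1/p}$ here. They also show that the exponent is optimal for worst-case planar inputs, conditionally on the online matrix–vector conjecture of Henzinger et al. (2015). Our upper bounds adapt to the data and have exponent at most $3/2$ for all $p$. Our lower bounds, which concern arithmetic programs, use no conjecture. For $p=2$ they apply to each individual dataset, in the spirit of the instance optimality of Afshani et al. (2017).

Two of our tools are classical. Paths crossed by few hyperplanes were brought to range searching by Chazelle and Welzl (1989). Counting algebraically independent quantities is a standard way to obtain lower bounds that survive preprocessing (Winograd, 1970); see Frandsen et al. (2001) and Chan (2010) for algebraic lower bounds on dynamic problems. The new step is to show that one count of occupied grid cells governs both bounds.

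Section 2 describes the algorithm and its optimality for $p=2$. Section 3 treats general $p$, and Section 4 works out some benchmark cases. The appendices contain pseudocode (Appendix A), the runtime analysis (Appendix B), the lower bounds (Appendix C) and a reduction for unit weights (Appendix D). We take $n\geqslant2$ as known and $p\geqslant2$ as fixed. Arithmetic operations and comparisons have unit cost, and logarithms are in base two.

## 2. Updating $\hat\tau_2$ and $\hat\sigma_2^2$

The constructions of Sections 2.1 and 2.2 are written for any $p$, as they are reused in Section 3.

### 2.1 Tau via range sums

When observation $t$ arrives, let

$$
\alpha_t:=\sum_{i<t}w_ic_{it},\qquad \beta_t:=\sum_{i,j<t}w_iw_jc_{ij}c_{it}.
$$

Each earlier count $c_i$ increases by $w_tc_{it}$, so that

$$
S_0\leftarrow S_0+w_t,\qquad S_1\leftarrow S_1+2w_t\alpha_t,\qquad S_2\leftarrow S_2+2w_t\beta_t+w_t^2\alpha_t+w_t\alpha_t^2. \tag{2}
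$$

A range tree on $N\geqslant 2$ weighted points is built in $O(N\log^{p-1}N)$ time. It returns the total weight and the bounding box of the points in any axis-parallel box in $O(\log^pN)$ time (Bentley, 1980). Following Bentley and Saxe (1980), we store a growing list of $O(n)$ points by keeping one tree for each completed dyadic segment of the list, and we call the result a *table*. Appending a point to a table, or querying any prefix of it, takes $O(\log^{p+1}n)$ amortised time.

Since $\alpha_t$ is the weight of two orthants, all values of $\hat\tau_p$ are obtained in $O(n\log^{p+1}n)$ time. The difficulty lies in $\beta_t$.

### 2.2 Jackknife variance via occupied cells

For $0\leqslant h\leqslant H:=\lceil\log n\rceil$, the *blocks* of level $h$ are the sets $\{a2^h+1,\dots,(a+1)2^h\}$, $a\geqslant0$. For $h\geqslant1$, denote the two halves of a block $B$ by $B^-$ and $B^+$. Indices beyond $n$ are then discarded. Given $j<t$, exactly one block has $j\in B^-$ and $t\in B^+$. Hence

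$$
\beta_t=\sum_{B:\,t\in B^+}\ \sum_{i<t}w_if_B(\boldsymbol X_i)c_{it},\qquad f_B(\boldsymbol x):=\sum_{j\in B^-}w_jc^*(\boldsymbol x,\boldsymbol X_j). \tag{3}
$$

The axis-parallel hyperplanes through the observations of $B$ form a grid. Observations that precede $B$ and share a cell of this grid are concordant with the same members of $B$, so they can be pooled in (3). Let $\kappa(B)$ be the number of cells containing an observation that precedes $B$, and define

$$
K_h:=n+\sum_{B\text{ of level }h}\kappa(B),\qquad K:=\max_{0\leqslant h\leqslant H}K_h .
$$

The grid is unknown when $B$ begins, so Algorithm A.1 discovers its occupied cells gradually. It starts with one group holding all earlier observations. Each arrival splits the groups whose bounding boxes are cut by its hyperplanes, and then becomes a group of its own. Groups are handled only through their boxes and total weights, so a split takes two table queries however large the group is.

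### 2.3 Optimality

We compare the algorithm with competitors that know the whole sequence $\boldsymbol X_1,\dots,\boldsymbol X_n$ in advance and only have to wait for the weights. An *arithmetic program* for the sequence is a list of steps. Each step either reads the next weight, or applies one of $+,-,\times,\div$ to two operands, which are real constants or earlier results. For each $t\geqslant2$, the value of $\hat\sigma_p^2$ at time $t$, as a rational function of the weights, must be produced before $w_{t+1}$ is read (or, for $t=n$, before the program ends).

Let $T^*$ be the least number of steps in such a program. Sorting, searching and storage are thus free for the competitor. Tests on the weights would not lower its worst-case cost: one of the countably many execution paths is followed on a set of weights of positive measure, and that path is an arithmetic program.

**Theorem 1.** *Let $p=2$. For every sequence without ties, $T^*\geqslant K/20$, and Algorithm A.1 reports all values of $\hat\tau_2$ and $\hat\sigma_2^2$ in $O(K\log^4n)$ time. Its runtime is therefore $O(T^*\log^4n)$.*

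The quantity $K$ has a geometric meaning. Let $\boldsymbol R_i\in\{1,\dots,n\}^p$ be the vector of ranks of $\boldsymbol X_i$ in the full sample. Let

$$
L:=\min_{\pi}\sum_{i=1}^{n-1}\|\boldsymbol R_{\pi(i+1)}-\boldsymbol R_{\pi(i)}\|_1
$$

be the length of the shortest travelling salesman path through these vectors, where $\pi$ ranges over permutations. It does not depend on the order of arrival.

**Theorem 2.** *Let $p=2$ and fix any dataset without ties. For every order of arrival, Algorithm A.1 runs in $O(L\log^4n)$ time. For a uniformly random order, $\mathbb E(T^*)=\Omega(L/\log n)$. The implied constants are absolute.*

The algorithm achieves this bound without constructing a path or knowing the final ranks.

## 3. Updating $\hat\tau_p$ and $\hat\sigma_p^2$

For $p>2$, even a short block can have many occupied cells. It is then better to write the inner sum in (3) as

$$
\sum_{j\in B^-}w_j\sum_{i<t}w_ic_{ij}c_{it}, \tag{4}
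$$

in which each sum over $i$ is the weight of at most four disjoint boxes. The *hybrid* version of Algorithm A.1 uses (4) at the levels with $2^h\leqslant\sqrt n$, and groups at the other levels.

**Theorem 3.** *Fix $p\geqslant2$.*

*(a) On every sequence without ties, Algorithm A.1 runs in $O(L\log^{p+2}n)$ time, and its hybrid version runs in $O(n^{3/2}\log^{p+1}n)$ time.*

*(b) If the observations are drawn independently from a fixed density that is bounded away from zero on some open box, then $\mathbb E(T^*)=\Omega(n^{3/2})$.*

The proof of (b) shows that absorbing about $\sqrt n$ new observations requires $\Omega(n)$ steps on average, however the earlier ones were preprocessed. Up to logarithmic factors, this is the cost of starting afresh with a fixed-sample algorithm.

Variable weights are essential to these lower bounds, since a program that knew both the data and the weights could store the answers. For unit weights we have a reduction instead. In the online vector–matrix–vector problem of Henzinger et al. (2015), a matrix $M\in\{0,1\}^{N\times N}$ is given. A fixed sequence of $N$ pairs $\boldsymbol u,\boldsymbol v\in\{0,1\}^N$ is then revealed, and one must decide whether $\boldsymbol u^\top M\boldsymbol v>0$ before seeing the next pair.

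**Proposition 4.** *Fix $p\geqslant2$ and $\theta\geqslant1$. Suppose that an algorithm always reports the successive values of $\hat\tau_p$ and $\hat\sigma_p^2$ exactly for unit weights, and has expected runtime $O(n^\theta)$ on samples that are uniform on a cube. Then the online vector–matrix–vector problem can be solved in expected time $N^{2\theta}\log^{O(1)}N$, with error probability at most $1/3$.*

Thus any exponent below $3/2$, even for unweighted data with independent components, would give a polynomial improvement on the cubic time of direct multiplication.

## 4. Benchmark cases

*Monotone pieces.* Suppose that the data can be partitioned into $q$ subsets, within each of which every coordinate is a monotone function of the first. Visiting the subsets in turn gives $L\leqslant2pqn$. Algorithm A.1 then takes $O(qn\log^{p+2}n)$ time in any arrival order, without being told the partition.

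*Normal samples.* Theorem 3(b) covers every nonsingular normal distribution. For the equicorrelated samples used as benchmarks by Perreault (2022), the exponent of $\mathbb E(T^*)$ is thus $3/2$ at every correlation in $[0,1)$. It drops to $1$ at correlation one.

*Intermediate exponents.* Let $p=2$ and $1<s\leqslant2$. Suppose that, for some constant $A$ and all $k$, the copula is concentrated on at most $A2^{sk}$ dyadic squares of side $2^{-k}$, each of mass at most $A2^{-sk}$. We show in Appendix B that independent sampling gives $\mathbb E(L)=\Theta(n^{2-1/s})$. By exchangeability and Theorem 2, both $\mathbb E(T^*)$ and the expected runtime are $n^{2-1/s}$ up to logarithmic factors.

Every such $s$ occurs. Take two uniform variables whose $k$th binary digits are independent when $\lfloor(s-1)k\rfloor>\lfloor(s-1)(k-1)\rfloor$ and equal otherwise, independently over $k$.

*Limitations.* We do not prove optimality on each input for $p>2$, nor an unconditional lower bound for unit weights. Exactness also matters, as the method of Alon et al. (1999) shows. With independent random signs $\xi_i$, the variable $Z=\sum_i\xi_i\sqrt{w_i}(c_i-S_1/S_0)$ can be updated by range sums in the same way as $S_1$. It satisfies $\mathbb E(Z^2)=S_2-S_1^2/S_0$ and $\mathbb V\mathrm{ar}(Z^2)\leqslant2\{\mathbb E(Z^2)\}^2$. Averaging $O(\varepsilon^{-2})$ copies of $Z^2$ therefore gives relative error at most $\varepsilon$, with probability at least $0.9$, at any given time.

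## Appendix A. Algorithm

A group $G$ is represented by its total weight $w(G)$ and its bounding box, whose lower corner is denoted $\boldsymbol x_G$. The *main table* stores the observations. During $B^+$, the *table of $B$* gives the point $\boldsymbol x_G$ the weight $w(G)f_B(\boldsymbol x_G)$, for each current group $G$. Once this table exists, creating a group appends its entry, and removing a group appends the same entry with the opposite sign.

**Algorithm A.1.** Processing of $(\boldsymbol X_t,w_t)$.

1. Obtain $\alpha_t$ from the main table and set $\beta_t\leftarrow0$.
2. For $h=1,\dots,H$, with $B$ the block of level $h$ containing $t$:
   - (a) If $t$ opens $B$, discard the structures of level $h$. If moreover $t>1$, create the group $\{1,\dots,t-1\}$.
   - (b) While an axis-parallel hyperplane through $\boldsymbol X_t$ cuts the box of a group, replace that group by its two parts. Obtain these by querying the two sides of the box in the prefix of the main table that precedes $B$.
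   - (c) If $t$ opens $B^+$, build the table of $B$.
   - (d) If $t\in B^+$, add to $\beta_t$ the weight that the table of $B$ gives to $\{\boldsymbol x:c^*(\boldsymbol x,\boldsymbol X_t)=1\}$.
   - (e) Create the group $\{t\}$.
3. Apply (2), report (1) if $t\geqslant2$, and append $(\boldsymbol X_t,w_t)$ to the main table.

To find the boxes in step 2(b), we keep their projections in one interval tree per coordinate and level. Inserting an interval, deleting one, or finding one that contains a given number takes $O(\log n)$ time (Cormen et al., 2009, Section 14.3).

## Appendix B. Runtime analysis

*Correctness.* By induction on the splits, each group of observations preceding $B$ consists of all such observations in its bounding box. The queries of step 2(b) therefore return its two parts, which are nonempty because there are no ties.

After this step, the box of such a group meets no hyperplane through any $\boldsymbol X_j$ with $j\in B$, $j\leqslant t$. Hence, for $t\in B^+$, both $f_B$ and $c^*(\cdot,\boldsymbol X_t)$ are constant on it. The remaining groups are single points. Step 2(d) thus adds exactly the inner sum of (3).

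*Cost.* Observations in the same cell of the grid of $B$ are never separated, so $B$ causes at most $\kappa(B)$ splits. It creates $O(\kappa(B)+|B|)$ groups. Each needs a bounded number of table and interval tree operations, since $f_B(\boldsymbol x_G)$ is a difference of prefix queries. The total runtime is

$$
O\Big(\log^{p+1}n\sum_{h=0}^HK_h\Big)=O(K\log^{p+2}n), \tag{B.1}
$$

which gives the upper bound in Theorem 1.

In the hybrid version, the levels with $2^h\leqslant\sqrt n$ use $O(\sqrt n)$ queries per arrival. At any level, at most $n/2^h$ blocks have predecessors, so $K_h\leqslant n+n^2/2^h$. Summing over $2^h>\sqrt n$ gives $O(n^{3/2})$, and the second bound of Theorem 3(a) follows.

*Arbitrary order.* We show that

$$
K\leqslant L+2n. \tag{B.2}
$$

In rank space, the hyperplanes $\{x_d=R_{jd}+1/2\}$, for $j\in B$ and $d\leqslant p$, partition the predecessors of $B$ exactly as the grid of $B$ does. A shortest path visits every occupied cell, so it crosses these hyperplanes at least $\kappa(B)-1$ times. The blocks of one level use disjoint sets of hyperplanes, and the path crosses half-integer hyperplanes exactly $L$ times in all. Summing over the at most $n$ blocks gives (B.2).

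As $L\geqslant n$, (B.1) and (B.2) give the remaining upper bounds in Theorems 2 and 3(a).

*Random order.* We show that a uniformly random order satisfies

$$
L=O\Big(\sum_{h=0}^H\mathbb E(K_h)\Big). \tag{B.3}
$$

Then $\mathbb E(K)=\Omega(L/\log n)$, and the lower bound in Theorem 2 follows from that in Theorem 1.

We may assume $n\geqslant4$. For $0\leqslant h\leqslant h_*:=\lfloor\log(n/4)\rfloor$, let $r_h:=\lceil2pn/2^h\rceil$. Let $\mathcal P_h$ be a maximal set of rank vectors at mutual $\ell_\infty$ distances greater than $r_h$, chosen without regard to the order. Note that $|\mathcal P_0|=1$, $r_{h-1}\leqslant2r_h$ and $r_{h_*}\leqslant16p$.

Join each point of $\mathcal P_h$, $h\geqslant1$, to a nearest point of $\mathcal P_{h-1}$, and each rank vector to a nearest point of $\mathcal P_{h_*}$. The resulting graph is connected. Walking around one of its spanning trees gives

$$
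L\leqslant2p\Big(16pn+2\sum_{h\leqslant h_*}r_h|\mathcal P_h|\Big). \tag{B.4}
$$

Now let $N=2^h$ with $h\leqslant h_*$, and let $B=\{aN+1,\dots,(a+1)N\}$ be a complete block. A given $\boldsymbol z\in\mathcal P_h$ precedes $B$ with probability $aN/n$. Conditionally on this, $B$ holds a uniform $N$-subset of the other observations.

In each coordinate, consider the interval of $r_h$ ranks just above that of $\boldsymbol z$ and the interval of $r_h$ ranks just below, keeping only those contained in $\{1,\dots,n\}$. The block misses any one of them with probability at most $e^{-r_hN/n}\leqslant e^{-2p}$. It therefore hits all of them with probability at least $1-2pe^{-2p}\geqslant1/2$. In that event its grid separates $\boldsymbol z$ from every other point of $\mathcal P_h$.

Consequently $\mathbb E\{\kappa(B)\}\geqslant|\mathcal P_h|aN/(2n)$. Summing over the $q=\lfloor n/N\rfloor\geqslant4$ complete blocks,

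$$
\mathbb E(K_h)\geqslant\frac{q(q-1)N}{4n}|\mathcal P_h|\geqslant\frac{3n}{32N}|\mathcal P_h|\geqslant\frac{r_h|\mathcal P_h|}{32p}.
$$

Together with (B.4) and $K_0\geqslant n$, this proves (B.3).

*The copulas of Section 4.* Let $\boldsymbol U_1,\dots,\boldsymbol U_n$ be the sample on the copula scale, and $\Lambda$ the $\ell_1$ length of its shortest path. Take the least $k$ with $9An2^{-sk}\leqslant1/2$.

Join each observation to the centre of its square of side $2^{-k}$, and the centre of each occupied dyadic square of side at least $2^{-k}$ to that of its parent. This gives

$$
\Lambda=O\Big(n2^{-k}+\sum_{l\leqslant k}2^{(s-1)l}\Big)=O(n^{1-1/s}).
$$

Conversely, with probability at least $1/2$, a given observation has no other in its own square or the eight adjacent ones. Hence $\mathbb E(\Lambda)=\Omega(n2^{-k})=\Omega(n^{1-1/s})$.

Given two observations, the number of others between them in a coordinate is binomial. Chernoff's bound then shows that, for some $C$ and with probability $1-O(n^{-2})$, all pairs satisfy

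$$
\tfrac n2\|\boldsymbol U_i-\boldsymbol U_j\|_1-C\log n\leqslant\|\boldsymbol R_i-\boldsymbol R_j\|_1\leqslant2n\|\boldsymbol U_i-\boldsymbol U_j\|_1+C\log n .
$$

Since $s>1$, and since $L\leqslant2n^2$ and $\Lambda\leqslant2n$ always hold, we obtain $\mathbb E(L)=\Theta(n^{2-1/s})$.

## Appendix C. Lower bounds

Fix an arithmetic program and a block $B$ of size $N$ that has predecessors. In this appendix $i$ ranges over the predecessors of $B$, while $j$ and $k$ range over $B$, except in Lemma C.2.

Let $T_B$ count the steps from the reading of the first weight of $B$ until just before the reading of the first weight after $B$, or until the program ends. Thus $T_B\geqslant N$. Let $\rho(B)$ be the rank of the matrix $(c_{ij}c_{ik})$, with rows indexed by $i$ and columns by $(j,k)$.

**Lemma C.1.** *For every $p\geqslant2$, $\rho(B)\leqslant2T_B+N+2\leqslant5T_B$.*

*Proof.* Treat the weights as indeterminates, and write $z_j:=w_j$ for those of $B$. Let $\mathcal E$ be the field of real rational functions of the earlier weights. Let $\mathcal F\subseteq\mathcal E$ be the field generated over $\mathbb R$ by

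- the results obtained before $B$ that are used during $B$, as operands or as the last output of $B$;
- the values of $S_0$ and $S_1$ just before $B$;
- the $N$ sums $e_j:=\sum_iw_ic_{ij}$.

Reading steps have no operands, so the first item contributes at most $2(T_B-N)+1\leqslant2T_B$ generators. The transcendence degree of $\mathcal F$ over $\mathbb R$ is thus at most $2T_B+N+2$.

At the end of $B$, we have $S_0,S_1\in\mathcal F[\boldsymbol z]$ and $\hat\sigma_p^2\in\mathcal F(\boldsymbol z)$. By (1), $S_2Q=P$ for some $P,Q\in\mathcal F[\boldsymbol z]$ with $Q\neq0$. Also $S_2\in\mathcal E[\boldsymbol z]$. Apply an $\mathcal F$-linear projection of $\mathcal E$ onto $\mathcal F$ to the coefficients in the identity $S_2Q=P$. The projection of $S_2$ satisfies the same identity, so it equals $S_2$. Hence $S_2\in\mathcal F[\boldsymbol z]$.

The part of $S_2$ of degree two in $\boldsymbol z$ is

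$$
\sum_iw_i\Big(\sum_jc_{ij}z_j\Big)^2+2\sum_{j,k}e_jc_{jk}z_jz_k .
$$

The second term has coefficients in $\mathcal F$, so $\sum_iw_ic_{ij}c_{ik}\in\mathcal F$ for all $j,k$. Among these linear forms in the earlier weights, $\rho(B)$ are linearly independent, and therefore algebraically independent. ∎

To relate $\rho(B)$ to occupied cells, we need a fact about products of linear forms.

**Lemma C.2.** *Let $(P_r)_{r=1}^N$ and $(Q_s)_{s=1}^N$ be two bases of the real linear forms in $N$ variables. For any $E\subseteq\{1,\dots,N\}^2$, the products $P_rQ_s$, $(r,s)\in E$, span a space of dimension at least $|E|/2$.*

*Proof.* Change variables so that $P_r=z_r$. Let $V_r$ be the span of the $Q_s$ with $(r,s)\in E$, so that $\sum_r\dim V_r=|E|$. Gaussian elimination gives a set $J_r$ of $\dim V_r$ indices and a basis $(v_{rj})_{j\in J_r}$ of $V_r$ such that, for $j,k\in J_r$, the coefficient of $z_k$ in $v_{rj}$ is $\mathbb 1(j=k)$. All the products $z_rv_{rj}$ lie in the span under study.

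Those with $j\leqslant r$ are linearly independent. Indeed, suppose that

$$
\sum_r\ \sum_{j\in J_r,\ j\leqslant r}\lambda_{rj}z_rv_{rj}=0,
$$

and let $r$ be least such that some $\lambda_{rj}\ne0$. Set $z_{r+1}=\dots=z_N=0$ and divide by $z_r$. The linear form that remains must vanish, but its coefficient of $z_j$ is $\lambda_{rj}$, a contradiction.

Reversing the order of the variables shows that the products with $j\geqslant r$ are also independent. One of the two families has at least $|E|/2$ members. ∎

**Lemma C.3.** *For $p=2$, $\kappa(B)\leqslant2\rho(B)+6N+3$.*

*Proof.* Consider the following vectors indexed by $i$, multiplied componentwise:

$$
\boldsymbol a_j:=\big(\mathbb 1(X_{i1}<X_{j1})\big)_i,\qquad \boldsymbol b_j:=\big(\mathbb 1(X_{i2}<X_{j2})\big)_i,\qquad \boldsymbol c_j:=(c_{ij})_i .
$$

Let $V$ be spanned by $\boldsymbol 1$ and all the $\boldsymbol a_j$, $\boldsymbol b_j$ and $\boldsymbol c_j\boldsymbol c_k$. Then $\dim V\leqslant\rho(B)+2N+1$.

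Since $\boldsymbol c_j=\boldsymbol c_j\boldsymbol c_j$ and $2\boldsymbol c_j-\boldsymbol 1=(2\boldsymbol a_j-\boldsymbol 1)(2\boldsymbol b_j-\boldsymbol 1)$, the space $V$ contains $\boldsymbol a_j\boldsymbol b_j$. The supports of the $\boldsymbol a_j$ are nested, as are those of the $\boldsymbol b_j$. Hence, with signs depending only on $(j,k)$,

$$
(2\boldsymbol c_j-\boldsymbol 1)(2\boldsymbol c_k-\boldsymbol 1)=\{\boldsymbol 1\pm2(\boldsymbol a_j-\boldsymbol a_k)\}\{\boldsymbol 1\pm2(\boldsymbol b_j-\boldsymbol b_k)\}.
$$

Expanding shows that $\boldsymbol a_j\boldsymbol b_k+\boldsymbol a_k\boldsymbol b_j\in V$. As row rank equals column rank, the quadratic forms

$$
\Big(\sum_j\mathbb 1(X_{i1}<X_{j1})z_j\Big)\Big(\sum_k\mathbb 1(X_{i2}<X_{k2})z_k\Big),
$$

one for each $i$, span a space of dimension at most $\dim V$.

Let $P_r$ be the sum of the $z_j$ over the $r$ members of $B$ with the largest first coordinates, and define $Q_s$ likewise from the second coordinates. The form associated with $i$ is $P_rQ_s$, where $(r,s)\in\{0,\dots,N\}^2$ labels the cell of $\boldsymbol X_i$. Both $(P_r)_{r\geqslant1}$ and $(Q_s)_{s\geqslant1}$ are bases, and only $2N+1$ cells have $rs=0$. Lemma C.2 gives

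$$
\{\kappa(B)-2N-1\}/2\leqslant\rho(B)+2N+1. \qquad ∎
$$

*Lower bound in Theorem 1.* Lemmas C.1 and C.3 give $\kappa(B)+N\leqslant10T_B+7N+3\leqslant20T_B$. The same bound holds for the first block of a level, where $\kappa(B)=0$. The blocks of one level use disjoint sets of steps, so $K_h\leqslant20T^*$ for every $h$. ∎

*Proof of Theorem 3(b).* Rescale the box to $(0,2)^p$, and define

$$
E_0:=(0,1)^p,\qquad E_1:=(0,1)\times(1,2)^{p-1},\qquad E_2:=(1,2)\times(0,1)\times(1,2)^{p-2}.
$$

For $\boldsymbol x\in E_0$, $\boldsymbol y\in E_1$ and $\boldsymbol z\in E_2$,

$$
c^*(\boldsymbol x,\boldsymbol y)=\mathbb 1(x_1<y_1),\qquad c^*(\boldsymbol x,\boldsymbol z)=\mathbb 1(x_2<z_2),\qquad c^*(\boldsymbol y,\boldsymbol z)=0. \tag{C.1}
$$

For large $n$, take $N=2^h\in(\sqrt n/2,\sqrt n]$, and divide $(0,1)$ into $N$ equal intervals $I_1,\dots,I_N$. Let $B$ be a complete block of this level with at least $n/2$ predecessors. Call a pair $(r,s)$ of odd indices *good* if

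- some predecessor lies in $E_0$ and has its first two coordinates in $I_r\times I_s$;
- some member of $B^-$ lies in $E_1$ and has its first coordinate in $I_{r+1}$;
- some member of $B^+$ lies in $E_2$ and has its second coordinate in $I_{s+1}$.

These three events are independent, and their probabilities are bounded below by a positive constant. The expected number of good pairs is thus $\Omega(n)$.

Restrict the matrix $(c_{ij}c_{ik})$ to $\boldsymbol X_i\in E_0$, $\boldsymbol X_j\in E_1$ and $\boldsymbol X_k\in E_2$. By (C.1), row $i$ is the tensor product of $(\mathbb 1(X_{i1}<X_{j1}))_j$ and $(\mathbb 1(X_{i2}<X_{k2}))_k$. Distinct nonzero factors of either kind have nested supports, so they are linearly independent. Distinct nonzero rows are therefore linearly independent too.

Choosing one predecessor for each good pair gives distinct nonzero rows, whence $\mathbb E\{\rho(B)\}=\Omega(n)$. There are $\Omega(\sqrt n)$ such blocks, and Lemma C.1 completes the proof. ∎

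## Appendix D. Unit weights

We prove Proposition 4 by encoding the matrix and the queries in the order of arrival of one random sample. Average-case reductions from this problem to subgraph counting were given by Henzinger et al. (2022).

*Construction.* Take the cube to be $(0,2)^p$, with $E_0,E_1,E_2$ as in Appendix C, and now divide $(0,1)$ into $2N+1$ equal intervals $I_1,\dots,I_{2N+1}$. Draw $n=2n_0+2Nn_1$ observations, where $n_0=\lceil CN^2\log N\rceil$ and $n_1=\lceil CN\log N\rceil$. The first $n_0$ and the last $n_0$ positions form pool $0$. The others form consecutive pools $1,\dots,N$ of size $2n_1$. Every pool thus has an early half and a late half.

Using a fixed rule that looks only at the unordered content of each pool, select the following disjoint pairs, for all $r,s\leqslant N$.

- In pool $0$: a point $\boldsymbol x_{rs}\in E_0$ with its first two coordinates in $I_{2r}\times I_{2s}$, paired with a point $\boldsymbol x_{rs}'\in E_2$.
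- In each other pool: points $\boldsymbol y_r,\boldsymbol y_r'\in E_1$ with first coordinates in $I_{2r+1}$ and $I_{2r-1}$, respectively.
- In each other pool: points $\boldsymbol z_s,\boldsymbol z_s'\in E_2$ with second coordinates in $I_{2s+1}$ and $I_{2s-1}$, respectively.

For a large constant $C$, Chernoff's bound shows that this is possible with probability $1-o(1)$. Otherwise, select no pairs. The selection takes $O(n\log n)$ time.

Run eight copies of the algorithm, indexed by $(b_0,b_1,b_2)\in\{0,1\}^3$. If $b_0=1$, exchange the positions of $\boldsymbol x_{rs}$ and $\boldsymbol x_{rs}'$ whenever $M_{rs}=1$. Pool $q\geqslant1$ is fed in once the $q$th query $(\boldsymbol u,\boldsymbol v)$ is revealed. In it, exchange $\boldsymbol y_r$ and $\boldsymbol y_r'$ whenever $b_1u_r=1$, and $\boldsymbol z_s$ and $\boldsymbol z_s'$ whenever $b_2v_s=1$.

Given the contents of the pools, these are fixed permutations of uniformly ordered sets. Each copy therefore sees a uniform sample, and has expected runtime $O(n^\theta)$.

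*Decoding.* At the middle of pool $q$, recover $S_2$ from each copy through (1), and form $D:=\sum(-1)^{3-b_0-b_1-b_2}S_2$, the sum being over the eight copies. With unit weights,

$$
S_2=S_1+2\sum_{i<j<k}(c_{ij}c_{ik}+c_{ij}c_{jk}+c_{ik}c_{jk}).
$$

Exchanges within pools $1,\dots,q-1$ do not change the set of observations seen. A term survives in $D$ only if its presence depends on all three bits. It must then involve a selected point of pool $0$, together with a $\boldsymbol y$-point and a $\boldsymbol z$-point of pool $q$.

By (C.1), the points $\boldsymbol x_{rs}'$ contribute nothing. Moreover, $c^*(\boldsymbol x_{rs},\boldsymbol y_l)-c^*(\boldsymbol x_{rs},\boldsymbol y_l')=\mathbb 1(l=r)$, and similarly for the $\boldsymbol z$-points. Hence

$$
D=2\sum_{r,s}M_{rs}u_rv_s\,\epsilon_{rs}\,\epsilon_r'\,\epsilon_s''.
$$

The three factors $\epsilon$ belong to the pairs containing $\boldsymbol x_{rs}$, $\boldsymbol y_r$ and $\boldsymbol z_s$. Each is the indicator that the primed point is early in the original order, minus the indicator that the unprimed point is early.

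If $\boldsymbol u^\top M\boldsymbol v=0$, then $D=0$. Otherwise, fix $(r,s)$ with $M_{rs}u_rv_s=1$. Its term is nonzero with probability $1/8+o(1)$. Exchanging $\boldsymbol x_{rs}$ and $\boldsymbol x_{rs}'$ in the original order preserves the distribution and changes the sign of this term alone. Thus $D\neq0$ with probability at least $1/16-o(1)$.

Run $O(\log N)$ independent replicates, and answer positively when one of them has $D\neq0$. All $N$ answers are then correct with probability at least $2/3$. Since $n=O(N^2\log N)$, the expected time is $N^{2\theta}\log^{O(1)}N$. ∎
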